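# Algebraic multigrid for inconsistent linear systems: smoothing without a remainder for Kaczmarz Extended relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Popa's smoothing inequality for the Kaczmarz Extended (KE) algorithm contains a positive remainder term. We replace it by estimates in terms of the initial data alone, for every real matrix without zero rows or columns. The constants depend only on a coupling constant $g$ of the rows and columns and on a scaling ratio $\rho$. After $k$ steps from zero, the error is $O(\|x_{LS}\|)$ and the squared scaled residual is $O(\|x_{LS}\|^2/k)$. If every row has at most $p\ge3$ nonzero entries, the first $k$ squared scaled residuals sum to at most $(\ln k)^{1-2/p+o(1)}\|x_{LS}\|^2$ for bounded $g$ and $\rho$. The exponent $1-2/p$ is exact. With a symmetric column sweep the sum is bounded. Under the usual approximation property, a two-grid method with sufficiently many KE steps converges for inconsistent, rank-deficient problems.

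**MS Classification:** 65F10, 65F20, 65N55

**Key words and phrases:** algebraic multigrid, smoothing property, Kaczmarz Extended relaxation, inconsistent least squares problems, sparse matrices.

## 1 Introduction

The theory of Algebraic Multigrid (AMG), due to Brandt [2] and to Ruge and Stüben [13], rests on two inequalities. Let $e,r$ be the current error and residual, and let $D$ be a diagonal scaling matrix. Write $\bar e$ for the error after one relaxation step, and $\hat e,\hat r$ for the error and residual after a coarse grid correction.

**Smoothing property:**
$$\|\bar e\|^2\le\|e\|^2-\alpha\|Dr\|^2. \tag{1}$$

**Approximation property:**
$$\|\hat e\|^2\le\beta\|D\hat r\|^2. \tag{2}$$

The constants should not deteriorate when the dimension or the condition number grows. Hackbusch [4] uses a second form of the smoothing property: after $k$ steps the residual is at most $\eta(k)\|e\|$, where $\eta(k)\to0$ uniformly.

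For the least squares problem
$$\|Ax-b\|=\min!, \tag{3}$$
Popa [10, Theorem 8] proved that his KE algorithm [9] satisfies (1) up to a positive remainder. The remainder decays geometrically, but at a rate governed by the condition number $\kappa$. Summing it in this way costs a factor of order $\kappa^2$, so neither form of uniform smoothing follows.

This paper decides both forms. The constants below depend only on the quantities $g$ and $\rho$ in (9). Here $g$ is bounded in terms of Brandt's constants for $A$ and $A^T$, and $\rho$ compares column norms with row norms. For KE started from zero we prove the following.

* Hackbusch's form holds with no remainder: $\|Dr^k\|^2\le C\|x_{LS}\|^2/k$ and $\|e^k\|\le C\|x_{LS}\|$ (Theorem 2).
* If the rows have at most $p\ge3$ nonzero entries, the first $k$ remainders sum to at most $C\ell^{1-2/p}\ln^4\ell\,\|x_{LS}\|^2$, where $\ell=3+\min\{\ln k,\ln\kappa,\operatorname{rank}A\}$. Without sparsity the same holds with an exponent smaller than $1$ that depends on $g$ (Theorem 3).
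* The exponent $1-2/p$ of $\ln k$ and of $\ln\kappa$ cannot be lowered (Theorem 4). Thus KE has no uniform inequality of type (1) for an energy controlled by the initial data. Such an inequality does hold when the column sweep is symmetrized (Proposition 2).

The paper is arranged as follows. Section 2 fixes the notation and reviews earlier results. Sections 3 and 4 treat the two forms of the smoothing property, and Section 5 constructs the extremal matrices. Section 6 combines Theorem 2 with the correction step of [10]. We consider KE without relaxation parameters, and we do not claim that the powers of $g$ or of $\ln\ell$ are optimal.

## 2 The smoothing property: notation and earlier results

Let $A$ be a real $m\times n$ matrix with rows $A_i\ne0$ and columns $A^j\neq0$. Vector norms are Euclidean and matrix norms are spectral. We write $R(A)$ and $N(A)$ for the range and the null space, $P_V$ for the orthogonal projection onto $V$, and $\kappa=\|A\|\|A^+\|$.

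Let $x_{LS}=A^+b$ and $b=b_A+b_A^*$, with $b_A\in R(A)$ and $b_A^*\in N(A^T)$. The error and residual of a vector $x$ are
$$e(x)=P_{R(A^T)}x-x_{LS},\qquad r(x)=Ae(x)=Ax-b_A .$$
Thus $\|e(x)\|$ is the distance from $x$ to the solution set of (3).

**KE relaxation.** Let $x^0,u^0\in\mathbb R^n$ and $y^0=b-Au^0$. For $k=0,1,\dots$ compute
$$y^{k+1}=\Phi y^k,\qquad x^{k+1}=\mathrm{Kaczmarz}(b-y^{k+1};x^k). \tag{4}$$
Here $\Phi=\phi_1\cdots\phi_n$, where $\phi_j$ projects orthogonally onto $(A^j)^\perp$. The map $\mathrm{Kaczmarz}(c;\cdot)$ projects successively onto the hyperplanes $\langle x,A_i\rangle=c_i$, $i=1,\dots,m$.

We put
$$e^k=e(x^k),\quad r^k=r(x^k),\quad z^k=y^k-b_A^*,\quad w=-e(u^0),$$
so that $z^k=\Phi^kAw$. The algorithm of [9, 10] has $u^0=0$, hence $w=x_{LS}$. Inside a multigrid cycle we shall take $u^0=x^0$, hence $w=-e^0$.

Let $D=\operatorname{diag}(\|A_i\|^{-1})$ and $S=\operatorname{diag}(\|A^j\|)$. Brandt's constants are
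$$\gamma_-=\max_i\sum_{j<i}\frac{|\langle A_i,A_j\rangle|}{\|A_i\|^2},\quad \gamma_+=\max_i\sum_{j>i}\frac{|\langle A_i,A_j\rangle|}{\|A_i\|^2},\quad \gamma_0=\frac1{(1+\gamma_-)(1+\gamma_+)} .$$

**Theorem 1** (Popa [10, Theorem 8]). *For $u^0=0$, the relaxation (4) satisfies*
$$\|e^{k+1}\|^2\le\|e^k\|^2-\frac{\gamma_0}2\|Dr^k\|^2+2\|Dz^{k+1}\|^2. \tag{5}$$

Linear convergence rates were later proved for deterministic [11] and randomized [17] extended methods. They depend on the conditioning of $A$.

Sublinear estimates are known for a single cyclic projection process. Reich and Zalas [12], building on the Ritt property studied by Badea and Seifert [1], obtain the order $k^{-1/2}$. Their results apply to Kaczmarz residuals of consistent systems and to the sequence $z^k$, with constants involving the number of projections. For consistent systems, Yu and Diakonikolas [16] give an explicit $O(1/k)$ bound for the squared residual of the last iterate, which contains the factor $\operatorname{rank}A-1$. These estimates do not cover the coupled iteration (4).

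We next write (4) in matrix form. The matrices $F_r=DA$ and $F_c=S^{-1}A^T$ have unit rows. For either subscript let
$$B=FF^T=I+L+L^T,\qquad M=I+L, \tag{6}$$
where $L_r$ is strictly lower triangular and $L_c$ is strictly upper triangular. Collecting the step lengths of the row sweep in a vector $d^k$ gives
$$e^{k+1}=e^k-F_r^Td^k,\qquad M_rd^k=F_re^k+Dz^{k+1}. \tag{7}$$
In the same way,
$$\Phi=I-F_c^TM_c^{-1}F_c,\qquad z^0=F_c^TSw. \tag{8}$$
Our estimates use the two numbers
$$g=1+2\max\{\|L_r\|,\|L_c\|\},\qquad \rho=\|D\|\|S\|=\frac{\max_j\|A^j\|}{\min_i\|A_i\|}. \tag{9}$$
Note that $\|F\|^2\le g$ for both subscripts. In particular, $\rho\le\sqrt g$ if the rows of $A$ have equal norms.

**Proposition 1.** *We have $\|L_r\|^2\le\gamma_-\gamma_+$, and the same holds for $L_c$ with Brandt's constants of $A^T$. If every row and every column of $A$ has at most $p$ nonzero entries, then $g\le2p-1$.*

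**Proof.** Put $a_{ij}=|\langle A_i,A_j\rangle|$. By the Cauchy–Schwarz inequality,
$$|\langle L_rv,u\rangle|^2\le\sum_{j<i}\frac{a_{ij}u_i^2}{\|A_i\|^2}\ \sum_{j<i}\frac{a_{ij}v_j^2}{\|A_j\|^2}\le\gamma_-\gamma_+\|u\|^2\|v\|^2 .$$
For the second assertion, let $F=F_r$ and write
$$\langle L_rv,u\rangle=\sum_l\sum_{j<i}(F_{il}u_i)(F_{jl}v_j).$$
The $l$-th term is at most $(p-1)\|(F_{il}u_i)_i\|\,\|(F_{jl}v_j)_j\|$ in modulus. Since $F$ has unit rows, summation gives $\|L_r\|\le p-1$. Both arguments apply also to $L_c$. ∎

The next lemma is the argument of [10] in matrix form, with a slightly better constant. For the identity in (11) see also [8, 16].

**Lemma 1.** *Let $\gamma=(\|M_r\|^2+\|L_r\|^2)^{-1}$. Then $\gamma>\gamma_0/2$, $\gamma\ge g^{-2}$, and*
$$\|e^{k+1}\|^2\le\|e^k\|^2-\gamma\|Dr^k\|^2+2\|Dz^{k+1}\|^2. \tag{10}$$
*Moreover,*
$$\|\Phi z\|^2=\|z\|^2-\|M_c^{-1}F_cz\|^2\le\big(1-(g\kappa)^{-2}\big)\|z\|^2, \tag{11}$$
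*where the identity holds for all $z$ and the inequality for $z\in R(A)$.*

**Proof.** The bounds for $\gamma$ follow from Proposition 1 and (9). Let $h=Dz^{k+1}$. Since $M+M^T=I+B$, (7) gives
$$\|e^{k+1}\|^2=\|e^k\|^2-\|d^k-h\|^2+\|h\|^2,\qquad Dr^k=M_r(d^k-h)+L_rh .$$
The second relation implies $\gamma\|Dr^k\|^2\le\|d^k-h\|^2+\|h\|^2$, which proves (10).

The same computation for the columns, with $h=0$, gives the identity in (11). The inequality follows from $\|M_c\|\le g$ and from $\|F_cz\|\ge\|z\|/\kappa$ on $R(A)$. ∎

## 3 Smoothing property of KE relaxation without remainder

We estimate generating functions and then recover their coefficients. This is the method used to derive power bounds from Ritt's resolvent condition, see [7]. It requires the following bounds, in which $\partial=\mu\,d/d\mu$.

**Lemma 2.** *Let $F,B,L$ be as in (6), with either subscript, and let $\operatorname{Re}\mu\ge1/2$. Then $H=(\mu B-L^T)^{-1}$ exists. Put $c_I=\sqrt2$ and $c_{F^T}=\sqrt{g/|\mu|}$. For $X,Y\in\{I,F^T\}$,*
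$$\|XHY^T\|\le c_Xc_Y,\qquad\|\partial(XHY^T)\|\le g\,c_Xc_Y .$$
*Furthermore, $\|\mu BH\|\le g$ and $\|\partial(\mu BH)\|\le g^2$.*

**Proof.** For a complex vector $v$ let $q=\langle(\mu B-L^T)v,v\rangle$. By (6),
$$\operatorname{Re}q=(\operatorname{Re}\mu-\tfrac12)\|F^Tv\|^2+\tfrac12\|v\|^2 . \tag{12}$$
Hence $H$ exists, $\|v\|^2\le2|q|$, and
$$|\mu|\|F^Tv\|^2\le|q|+\|L\|\|v\|^2\le g|q|.$$
So $\|Xv\|\le c_X|q|^{1/2}$ for both choices of $X$.

If $v=HY^Tf$, then $|q|=|\langle f,Yv\rangle|\le c_Y\|f\||q|^{1/2}$. This proves the first bound. The second follows from $\partial H=-\mu(HF)(F^TH)$, and the last two from $\mu BH=I+L^TH$. ∎

**Theorem 2.** *Let $A$ have no zero row or column, and let $b,x^0,u^0$ be arbitrary. Put $\Xi=\|e^0\|+2g\rho\|w\|$. For every $k\ge1$, the KE relaxation satisfies*
$$\|Dr^k\|\le\frac{2g^{5/2}}{\sqrt k}\,\Xi,\qquad\|e^k\|\le6g^2\,\Xi. \tag{13}$$

**Proof.** *Step 1.* For $|\xi|<1$ let $\mu=1/(1-\xi)$, so that $\operatorname{Re}\mu>1/2$. Define
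$$E=\sum_{k\ge0}e^{k+1}\xi^k,\quad Z=\sum_{k\ge0}z^{k+1}\xi^k,\quad\Delta=\sum_{k\ge0}d^k\xi^k,\quad\Psi=F_rE=\sum_{k\ge0}Dr^{k+1}\xi^k .$$
These series converge, because Lemma 1 shows that their coefficients are bounded.

By (7), $-L_r^Td^k=F_re^{k+1}+Dz^{k+1}$. Therefore
$$E=\mu(e^0-F_r^T\Delta),\qquad\Delta=H_r(\mu F_re^0+DZ). \tag{14}$$
The same calculation applies to (8), with no inhomogeneous term. Using $\mu BH=I+L^TH$ and $\mu HB=I+HL^T$, we obtain
$$\begin{aligned}
Z&=-\mu F_c^TH_cL_c^TSw,\\
\Psi&=-\mu L_r^TH_rF_re^0-\mu B_rH_rDZ,\\
E&=\mu e^0-\mu^2F_r^TH_rF_re^0-\mu F_r^TH_rDZ .
\end{aligned} \tag{15}$$

*Step 2.* Put $K=\frac{g-1}2\sqrt{2g}\,\rho\|w\|$. Lemma 2 gives
$$\|DZ\|\le K|\mu|^{1/2},\qquad \|\partial DZ\|\le(1+g)K|\mu|^{1/2}.$$
By the product rule,
$$\|\partial\Psi\|\le|\mu|^{1/2}\Big[\tfrac{g^2-1}2\sqrt{2g}\,\|e^0\|+g(1+2g)K\Big]\le\frac{g^{5/2}}{\sqrt2}|\mu|^{1/2}\,\Xi,$$
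$$\|\partial E\|\le|\mu|\Big[(1+g)^2\|e^0\|+2(1+g)\sqrt{2g}\,K\Big]\le4g^2|\mu|\,\Xi .$$
Since $d/d\xi=\mu\partial$, it follows that
$$\|\Psi'(\xi)\|\le\frac{g^{5/2}\,\Xi}{\sqrt2\,|1-\xi|^{3/2}},\qquad\|E'(\xi)\|\le\frac{4g^2\,\Xi}{|1-\xi|^2}. \tag{16}$$
At $\xi=0$, (15) and Lemma 2 give $\|Dr^1\|\le g^{3/2}\Xi$ and $\|e^1\|\le2g\Xi$. This proves (13) for the first iterate.

*Step 3.* Let $k\ge1$ and $t^2=(k-1)/(k+1)$. On the circle $|\xi|=t$, the mean of $|1-\xi|^{-2}$ is $(k+1)/2$. By Parseval's identity, Euler's transformation and Gauss's summation formula, the mean of $|1-\xi|^{-3/2}$ is
$${}_2F_1(\tfrac34,\tfrac34;1;t^2)=\frac{{}_2F_1(\frac14,\frac14;1;t^2)}{\sqrt{1-t^2}}\le\frac{\sqrt\pi}{\Gamma(3/4)^2}\sqrt{\frac{k+1}2}\le1.2\sqrt{\frac{k+1}2}.$$

The logarithm of $t^{1-k}(k+1)/k$ equals the mean of the concave function $1+\ln s$ over $[1-1/k,1+1/k]$, so it is at most $1$. Hence $t^{1-k}/k\le3/(k+1)$.

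The vectors $k\,Dr^{k+1}$ and $k\,e^{k+1}$ are the coefficients of $\xi^{k-1}$ in $\Psi'$ and $E'$. Cauchy's formula, or evaluation at $0$ when $k=1$, now turns (16) into
$$\|Dr^{k+1}\|\le\frac{1.8\,g^{5/2}\,\Xi}{\sqrt{k+1}},\qquad\|e^{k+1}\|\le6g^2\,\Xi .\qquad∎$$

**Remark 1.** *The order $k^{-1/2}$ in (13) is optimal.* Let $A$ have rows $(\cos\varphi,\sin\varphi)$ and $(\sin\varphi,\cos\varphi)$, so that $g\le3$ and $\rho=1$. Take $b=0$, $u^0=0$ and a unit vector $x^0\perp A_2$. With $c=\sin2\varphi$ we have $\|Dr^k\|^2=(1-c^2)c^{4k}$. For $c^2=2k/(2k+1)$ this is at least $1/(9k)$.

**Remark 2.** *Some dependence on $\rho$ is necessary.* Let $A$ have rows $(1,1)$ and $(\varepsilon,-\varepsilon)$, and take $b=(0,2\varepsilon)^T$ and $x^0=u^0=0$. Then $g\le3$. The rows are orthogonal, so $r^k=-z^k$. As $\varepsilon\to0$ we have $\Phi\to\operatorname{diag}(0,1)$, and hence $\|Dr^k\|\to\sqrt2=\|x_{LS}\|$ for each fixed $k$.

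## 4 Smoothing property of KE relaxation in energy form

An inequality of type (1) would bound $\sum_j\|Dr^j\|^2$, whereas summing (13) gives a factor $\ln k$. Logarithmic losses and square function estimates for general Ritt operators and analytic semigroups are studied in [5, 14]. For KE we can lower the power of the logarithm, using Stein's idea of interpolating an analytic family of operators [15].

We say that a matrix $Y$ has *angle at most $\theta$* if $|\arg\langle Yv,v\rangle|\le\theta$ for all complex $v\ne0$. We write $\operatorname{Re}Y=(Y+Y^*)/2$. For a complex matrix $G$, a vector $f$ and $0<t<1$, let
$$J(Y)=\frac1{2\pi}\int_0^{2\pi}\|\mu\,G(Y+\lambda G^*G)^{-1}f\|^2\,d\varphi,$$
where $\xi=t\exp(\mathrm i\varphi)$, $\mu=1/(1-\xi)$ and $\lambda=\mu-\frac12$. Note that $\operatorname{Re}\lambda>0$.

**Lemma 3.** *Let $\delta>0$ and $0<\theta'\le\pi/2-\delta$. Suppose that $\operatorname{Re}X\ge\frac12I$ and that $X$ has angle at most $\theta'$. Put $\Lambda=2+\min\{\ln\frac1{1-t},\operatorname{rank}G\}$. Then, with an absolute constant $C$,*
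$$J(X)\le C\left(\frac{\Lambda}{\sin^2\delta}\right)^{\theta'/(\pi/2-\delta)}\|f\|^2 .$$

**Proof.** *Step 1.* Let $\operatorname{Re}Y\ge aI$ with $a>0$. We claim that
$$\frac{a\,J(Y)}{\|f\|^2}\le\begin{cases}\frac12\operatorname{rank}G&\text{always},\\[2pt] \frac12&\text{if }Y=Y^*,\\[2pt] \big(2+\ln\frac1{1-t}\big)/\sin\delta&\text{if }Y\text{ has angle at most }\frac\pi2-\delta .\end{cases} \tag{17}$$

Put
$$T=GY^{-1}G^*,\quad Q=(I+T/2)^{-1}(I-T/2),\quad V=(I+T/2)^{-1}GY^{-1}.$$
Direct computation gives
$$I-QQ^*=V(Y+Y^*)V^*\ge2aVV^*,\qquad\mu\,G(Y+\lambda G^*G)^{-1}=\sum_{j\ge0}\xi^jQ^jV .$$
Thus $J(Y)\le\sum_j\|Q^jVf\|^2$, and telescoping gives $2a\sum_jQ^jVV^*Q^{*j}\le I$. The last sum has its range in $R(G)$. Taking its trace proves the first bound.

If $Y=Y^*$, we use the singular value decomposition of $GY^{-1/2}$ and the identity
$$\sum_{j\ge0}\frac{\sigma^2(1-\sigma^2/2)^{2j}}{(1+\sigma^2/2)^{2j+2}}=\frac12\qquad(\sigma>0).$$
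They give $J(Y)\le\frac12\|Y^{-1/2}f\|^2$, which proves the second bound.

For the third, let $v=(Y+\lambda G^*G)^{-1}f$, so that
$$\langle f,v\rangle=\langle Yv,v\rangle+\lambda\|Gv\|^2.$$
Taking real parts gives $a\|v\|\le\|f\|$. The arguments of the two terms on the right differ by at most $\pi-\delta$. Hence $|\lambda|\|Gv\|^2\sin\delta\le\|f\|^2/a$. Finally, $|\mu|^2/|\lambda|=2/|1-\xi^2|$ has mean
$$2\sum_{j\ge0}\binom{2j}j^2\frac{t^{4j}}{16^{j}}\le2+\sum_{j\ge1}\frac{t^{4j}}j\le2+\ln\frac1{1-t}.$$

*Step 2.* There is a Hermitian matrix $\Theta$ with $\|\Theta\|\le1$ and
$$(\operatorname{Re}X)^{-1/2}X(\operatorname{Re}X)^{-1/2}=I+\mathrm i\tan(\theta'\Theta).$$
Let $P=\cos(\theta'\Theta)^{-1/2}(\operatorname{Re}X)^{1/2}$. Then $X=P^*\exp(\mathrm i\theta'\Theta)P$ and $\|P^{-1}\|^2\le2$. After replacing $G$ by $GP^{-1}$ and $f$ by $P^{-*}f$, it suffices to estimate $J(\exp(\mathrm i\theta'\Theta))$.

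In the strip $0\le\operatorname{Im}\zeta\le\pi/2-\delta$, consider the normal matrices $Y_\zeta=\exp(\zeta\Theta)$. They have angle at most $\operatorname{Im}\zeta$, and Step 1 applies with $a=\exp(-|\operatorname{Re}\zeta|)\cos(\operatorname{Im}\zeta)$. The function
$$\zeta\mapsto\exp(-\zeta^2)\,\mu\,G(Y_\zeta+\lambda G^*G)^{-1}f,$$
with values in $L^2(d\varphi/2\pi)$, is holomorphic. By (17) it is bounded in the strip. Its squared norm is at most $C\|f\|^2$ on the lower edge and at most $C\Lambda\|f\|^2/\sin^2\delta$ on the upper edge. Hadamard's three lines theorem at $\zeta=\mathrm i\theta'$ completes the proof. ∎

Sparsity enters through the $p\times p$ matrix $U$ with ones on and above the diagonal and zeros below it. Let $\mathbf 1$ denote a vector of ones. For $\omega=\exp(2\pi\mathrm ij/p)$, $1\le j<p$, let $\psi_j=(\omega,\omega^2,\dots,\omega^p)^T$. These vectors form an orthogonal basis of $\mathbf 1^\perp\subset\mathbb C^p$. Summing a geometric progression gives
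$$U\psi_j=\frac{\psi_j-\omega\mathbf 1}{1-\omega},\qquad\frac1{1-\omega}=\frac12\Big(1+\mathrm i\cot\frac{\pi j}p\Big). \tag{18}$$

**Theorem 3.** *Let $A$ have no zero row or column, and let each row have at most $p$ nonzero entries, where $p\ge3$. For $1\le k\le\infty$ put*
$$\vartheta=\min\Big\{1-\frac2p,\ \frac2\pi\arctan(g-1)\Big\},\qquad\ell=3+\min\{\ln k,\ \ln\kappa,\ \operatorname{rank}A\}.$$
*There is a constant $C(g)$, depending only on an upper bound for $g$, such that*
$$2\sum_{j=1}^k\|Dz^j\|^2\le C(g)\,\rho^2\,\ell^{\vartheta}\ln^4\ell\ \|w\|^2. \tag{19}$$
*Consequently, for finite $k$,*
$$\|e^k\|^2+\gamma\sum_{j=0}^{k-1}\|Dr^j\|^2\le\|e^0\|^2+C(g)\,\rho^2\,\ell^{\vartheta}\ln^4\ell\ \|w\|^2. \tag{20}$$

**Proof.** We omit the subscript $c$ and first take $k$ finite. Put
$$\theta=\frac{\pi\vartheta}2,\qquad \ell_0=3+\min\{\ln k,\operatorname{rank}A\},\qquad\delta=\frac{\pi/2-\theta}{2\ln\ell_0}.$$
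Then $\theta+\delta\le\pi/2-\delta$ and $1/\delta\le C(g)\ln\ell_0$. With $W=\frac12(I+L-L^T)$ we have $H=(W+\lambda B)^{-1}$.

*Step 1.* We find $h$ with $0\le h\le C(g)/\delta$ such that $X=W+hB$ has angle at most $\theta+\delta$. If $\tan\theta=g-1$, we take $h=0$, because $\|L-L^T\|\le g-1$.

Otherwise $\tan\theta=\cot(\pi/p)\le g-1$, and hence $p\le2\pi g$. Split a vector $a\in\mathbb C^p$ into its components in $\mathbf 1^\perp$ and along $\mathbf 1$. The second has norm $|\sum_la_l|/\sqrt p$. From (18) and $\|U-U^T\|\le p$ we get
$$|\langle(U-U^T)a,a\rangle|\le\tan\theta\,\|a\|^2+2\sqrt p\,\|a\|\,\Big|\sum_la_l\Big| .$$

Let $v\in\mathbb C^n$. For each row $i$ of $A$, list the numbers $F_{li}v_l$ with $A_{il}\ne0$ in increasing order of $l$, and pad the list with zeros to a vector $a^i\in\mathbb C^p$. Then
$$\sum_i\|a^i\|^2=\|v\|^2,\qquad\sum_i\Big|\sum_la^i_l\Big|^2=\|F^Tv\|^2,$$
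$$\sum_i\langle(U-U^T)a^i,a^i\rangle=\langle(L-L^T)v,v\rangle .$$
It follows that
$$|\langle(L-L^T)v,v\rangle|\le(\tan\theta+\delta)\|v\|^2+\frac p\delta\|F^Tv\|^2 .$$
The left side is $2|\operatorname{Im}\langle Xv,v\rangle|$, while
$$2\operatorname{Re}\langle Xv,v\rangle=\|v\|^2+2h\|F^Tv\|^2.$$
Since $2\tan\theta>1$ and $\tan\theta+\delta\le\tan(\theta+\delta)$, the choice $h=p/\delta$ works.

*Step 2.* Take $G=F^T$, $f=L^TSw$ and $t=k/(k+1)$. By (15) and the resolvent identity,
$$Z=-(I+hF^THF)\,\mu\,G(X+\lambda B)^{-1}f .$$
By Lemma 2, the first factor has norm at most $1+2gh$. Since $t^{2k}>1/8$, Parseval's identity gives
$$\sum_{j=1}^k\|z^j\|^2\le8(1+2gh)^2J(X).$$
We apply Lemma 3 with $\theta'=\theta+\delta$. Here $\Lambda\le\ell_0$, the exponent is at most $\min\{1,\vartheta+3\delta\}$, and $\ell_0^{3\delta}\le\exp(3\pi/4)$. Therefore
$$\sum_{j=1}^k\|z^j\|^2\le C(g)\,\ell_0^\vartheta\ln^4\ell_0\ \|Sw\|^2. \tag{21}$$
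Letting $k\to\infty$ extends this to $k=\infty$.

*Step 3.* Let $q=(g\kappa)^2$ and $k_0=\lceil q^2\rceil$. By (11),
$$\sum_{j>k_0}\|z^j\|^2\le q\exp(-q)\|z^0\|^2\le g\|Sw\|^2 .$$
Together with (21) for $k_0$, this shows that $\ell_0$ may be replaced by $3+\ln\kappa$ in (21), after enlarging $C(g)$. Taking the better of the two bounds and using $\|D\|\|S\|=\rho$ proves (19). Summing (10) gives (20). ∎

**Remark 3.** Theorem 3 has a one-step form. The energy
$$\mathcal E(e,z)=\|e\|^2+2\sum_{j\ge1}\|D\Phi^jz\|^2,\qquad z\in R(A),$$
satisfies, by (10),
$$\mathcal E(e^{k+1},z^{k+1})\le\mathcal E(e^k,z^k)-\gamma\|Dr^k\|^2. \tag{22}$$
Estimate (19) with $k=\infty$ bounds the difference $\mathcal E(e^0,z^0)-\|e^0\|^2$.

One additional column sweep per step removes the factor involving $\ell$.

**Proposition 2.** *Replace $\Phi$ by $\Phi^T\Phi$ in (4) and in the definition of $\mathcal E$. Then (22) holds, and*
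$$\|e\|^2\le\mathcal E(e,Aw)\le\|e\|^2+g^2\rho^2\|w\|^2 .$$

**Proof.** The proof of (10) does not depend on how $z^{k+1}$ is produced, so (22) remains valid. Let $G=F_c^TM_c^{-T}$. By (11), $\Phi^T\Phi=I-GG^T$, and so $\|G\|\le1$. Also $Aw=GM_c^TSw$. For $0<\sigma\le1$,
$$\sum_{j\ge1}\sigma^2(1-\sigma^2)^{2j}=\frac{(1-\sigma^2)^2}{2-\sigma^2}\le\frac12 .$$
Hence $2\sum_{j\ge1}\|(\Phi^T\Phi)^jAw\|^2\le\|M_c^TSw\|^2\le g^2\|Sw\|^2$. ∎

## 5 An example attaining the exponent $1-2/p$

The construction combines widely separated scales with a matrix of Hilbert type. This idea comes from McIntosh's counterexample to Kato's square root problem [6]. Step 1 is an explicit failure of quasi-orthogonality for nonsymmetric Galerkin approximations, a phenomenon that Feischl [3] relates to the growth of LU factors. The remaining steps reproduce this failure in the KE iteration for a sparse matrix.

**Theorem 4.** *For every $p\ge3$ there is $c_p>0$ with the following property. For all sufficiently large $k$ there are a matrix $A$ and a vector $b\notin R(A)$, with $x_{LS}\neq0$, such that:*

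1. *$A$ has at most $p$ nonzero entries in each row and at most three in each column;*
2. *$g\le2p-1$, $\rho\le2$ and $\kappa\le k$;*
3. *the KE relaxation with $x^0=0$ and $y^0=b$ satisfies*
$$\sum_{j=0}^{k-1}\|Dr^j\|^2\ge c_p\Big(\frac{\ln k}{\ln\ln k}\Big)^{1-2/p}\|x_{LS}\|^2. \tag{23}$$

**Proof.** The letters $c,C$ denote positive constants depending only on $p$. Let $\nu$ be a large integer, and put
$$q=p\nu,\qquad\varepsilon=\frac1\nu,\qquad s=\frac12-\frac1p,\qquad\theta=\pi s .$$
Thus $\tan\theta=\cot(\pi/p)$. Let $A_0=I_\nu\otimes\mathbf 1^T$, a $\nu\times q$ matrix. The upper triangular part of $A_0^TA_0$, including the diagonal, is $U_0=I_\nu\otimes U$. We have $\|U_0\|\le p$ and $\langle U_0x,x\rangle\ge\frac12\|x\|^2$ for real $x$.

*Step 1: Galerkin solutions with large increments.* We construct subspaces $V_0\subset\dots\subset V_\nu\subset N(A_0)$ with $\dim V_j=j$, and a vector $f_0$ with $\|f_0\|\le C$. They will be such that the vectors $\chi_j\in V_j$ defined by $U_0\chi_j-f_0\perp V_j$ satisfy
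$$\|\chi_j-\chi_{j-1}\|\ge c\,j^s\nu^{-1/2},\qquad1\le j\le\nu. \tag{24}$$

Let $T$ be the $\nu\times\nu$ matrix with entries $T_{il}=1/(l-i+s)$. For complex $a$,
$$\langle Ta,a\rangle=\frac1{2\sin\theta}\int_0^{2\pi}\exp(\mathrm is(\varphi-\pi))\Big|\sum_la_l\exp(\mathrm il\varphi)\Big|^2d\varphi .$$
So $T$ has angle at most $\theta$, and its symmetric part $T_+$ satisfies $T_+\ge\pi\cot\theta\,I$. Let $T_-=T-T_+$. By the angle condition, the Hermitian matrix $2(T_+-\mathrm i\cot\theta\,T_-)$ is positive semidefinite. Write it as $Y^*Y$, and define
$$\mathcal Ya=\sqrt{2/p}\ \operatorname{Re}(Ya\otimes\psi_1)\in N(A_0),\qquad a\in\mathbb R^\nu,$$
where the real part is taken entrywise. Since $p\ge3$, the vectors $\psi_1$ and $\overline{\psi_1}=\psi_{p-1}$ are orthogonal. By (18),
$$\langle U_0\mathcal Ya,\mathcal Ya'\rangle=\tfrac12\operatorname{Re}\big[(1+\mathrm i\tan\theta)\langle Ya,Ya'\rangle\big]=\langle Ta,a'\rangle,$$
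$$\|\mathcal Ya\|^2=2\langle T_+a,a\rangle\ge c\|a\|^2 .$$

Let $V_j=\mathcal Y(\mathbb R^j\times\{0\})$, and let $f_0$ be the minimal norm solution of $\mathcal Y^Tf_0=\nu^{-1/2}\mathbf 1$. Then $\|f_0\|\le C$ and $\chi_j=\nu^{-1/2}\mathcal Y(a_1,\dots,a_j,0,\dots,0)^T$, where $\sum_{l\le j}T_{il}a_l=1$ for $i\le j$. Comparing zeros, poles and values at infinity gives
$$1+\sum_{l=1}^j\frac{a_l}{t-l-s}=\prod_{l=1}^j\frac{t-l}{t-l-s}.$$
The residue at $t=j+s$ is
$$a_j=s\prod_{l<j}(1+s/l)\ge s\prod_{l<j}(1+1/l)^s=sj^s.$$
The $j$-th coefficient of $\chi_{j-1}$ is zero, so (24) follows.

*Step 2: the matrix.* Choose an orthonormal basis $v_1,\dots,v_q$ of $\mathbb R^q$ with $V_j=\operatorname{span}(v_1,\dots,v_j)$ for $j\le\nu$. Define $V_j$ by the same formula for larger $j$.

The vector of unknowns is $u=(x,\eta,\zeta,\tau)$, with $x,\tau\in\mathbb R^q$ and $\eta,\zeta\in\mathbb R^{q\times q}$. We set $\eta_{q+1,l}=x_l$ and $\zeta_{j,0}=0$. The rows of $A$ are the following linear forms, for $1\le j,l\le q$:

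* (a) the $\nu$ components of $A_0x$;
* (b) $\eta_{jl}-\varepsilon\eta_{j+1,l}$ and $\zeta_{jl}-\varepsilon\zeta_{j,l-1}-\varepsilon^l(v_j)_l\,\eta_{jl}$;
* (c) $\tau_j+\varepsilon\zeta_{jq}$ and $\tau_j-\varepsilon\zeta_{jq}$.

This matrix has the required sparsity. Its row norms lie in $[1,\sqrt p]$ and its column norms in $[1,\sqrt3]$. Hence $\rho\le2$, $g\le2p-1$ and $\|A\|\le C$.

For $x\in\mathbb R^q$, let $\tilde x$ be the vector with first block $x$ and with $\tau=0$ on which all the forms (b) vanish. Solving the recursions gives
$$\|A\tilde x\|^2=\|A_0x\|^2+2\sum_{j=1}^q\sigma_j^2\langle x,v_j\rangle^2,\qquad\sigma_j=\varepsilon^{2q+2-j}.$$
The forms (b) can be written as $(I-\Pi)(\eta,\zeta)-\Pi'x$, with $\|\Pi\|\le2\varepsilon$ and $\|\Pi'\|\le\varepsilon$. Also, $\tau_j$ is the mean of the two forms (c). So for any $u$ with first block $x$,
$$\|\tilde x-(x,0,0,0)\|\le C\varepsilon\|x\|,\qquad\|u-\tilde x\|\le C\|Au\|. \tag{25}$$
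In particular $\|A\tilde x\|\le C\|Au\|$. Since $\sigma_j$ increases with $j$, we obtain for $1\le j\le\nu$
$$\operatorname{dist}(x,V_{j-1})\le\frac{C\|Au\|}{\sigma_j},\qquad\|A\tilde v\|\le\sqrt2\,\sigma_j\|v\|\quad(v\in V_j). \tag{26}$$

By (25) and (26), $\|Au\|\ge c\sigma_j\|u\|$ on the subspace $x\perp V_{j-1}$, which has codimension $j-1$. On the subspace $\{\tilde v:v\in V_{j-1}\}$, of dimension $j-1$, we have $\|Au\|\le C\varepsilon\sigma_j\|u\|$. The minimax principle shows that, for each $j\le\nu$,
$$\text{every singular value of }F_r\text{ is at most }C\varepsilon\sigma_j\text{ or at least }c\sigma_j. \tag{27}$$
The case $j=1$ also shows that $A$ has full column rank and that $\kappa\le C/\sigma_1$.

Let $\mathcal M=SM_cS$ be the upper triangular part of $A^TA$, including the diagonal. Then $\Phi=I-A\mathcal M^{-1}A^T$ and $\langle\mathcal Mu,u\rangle\ge\frac12\|u\|^2$. The matrix $\mathcal M-\operatorname{diag}(U_0,I,I,2I)$ has entries of size at most $C\varepsilon$, and at most $C$ nonzero entries in each row and column. With (25) this gives
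$$|\langle\mathcal Mu,\tilde v\rangle-\langle U_0x,v\rangle|\le C\varepsilon\|u\|\|v\|. \tag{28}$$

Put $w=\mathcal M^{-1}(f_0,0,0,0)$, so that $0<\|w\|\le C$. The matrix $A$ has $\nu$ more rows than columns. We may therefore take $b=Aw+b_A^*$ with $0\ne b_A^*\in N(A^T)$. Then $x_{LS}=w$.

*Step 3: the column sweep.* We use the generating functions of Section 3, with $y^0=b$. Fix $1\le j\le\nu$ and a real $\xi$ with
$$\sigma_j^{-2}\le\mu\le2\sigma_j^{-2}. \tag{29}$$
From $Aw+\xi Z=(I-\xi\Phi)^{-1}Aw$ we obtain
$$\xi Z=A(\mu u-w),\qquad\text{where}\quad\big(\mathcal M+(\mu-1)A^TA\big)u=(f_0,0,0,0). \tag{30}$$
Testing the last equation with $u$ gives $\|u\|\le C$.

Let $x$ be the first block of $u$, and let $\delta=\|Au\|/\sigma_j$. Testing with $\tilde v$ and using (26), (28) and (29) gives
$$|\langle U_0x-f_0,v\rangle|\le C(\delta+\varepsilon)\|v\|\qquad(v\in V_j).$$
Let $i\in\{j-1,j\}$ and $v=P_{V_i}x-\chi_i$. By (26), $\|x-P_{V_i}x\|\le C\delta$. Thus
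$$\tfrac12\|v\|^2\le\langle U_0(P_{V_i}x-x),v\rangle+\langle U_0x-f_0,v\rangle\le C(\delta+\varepsilon)\|v\| .$$
So $x$ lies within $C(\delta+\varepsilon)$ of both $\chi_{j-1}$ and $\chi_j$. Since $\varepsilon=1/\nu$, (24) forces $\delta\ge cj^s\nu^{-1/2}$ for large $\nu$.

Now $\sqrt\mu\ge\nu$, and (30) gives $\|Z\|\ge\sqrt\mu\,\delta-C$. Hence
$$\|DZ\|\ge c\sqrt\mu\,j^s\nu^{-1/2}. \tag{31}$$

*Step 4: the row sweep.* For the moment take $x^0=x_{LS}$, so that $e^0=0$. By (12) and (14),
$$\Psi=-\mu B_r\Delta,\qquad DZ=-\Psi-L_r^T\Delta,\qquad\tfrac12\|\Delta\|^2\le\langle DZ,\Delta\rangle .$$
Let $P$ be the spectral projection of $B_r$ for the eigenvalues not exceeding $(C\varepsilon\sigma_j)^2$, with $C$ from (27). By (27), (29) and (30),
$$\|PDZ\|\le C\varepsilon\sigma_j\mu\le C\varepsilon\sqrt\mu,\qquad\|(I-P)\Delta\|\le C\sigma_j^{-2}\|B_r\Delta\|\le C\|\Psi\| .$$
Therefore $\|\Delta\|^2\le C\varepsilon\sqrt\mu\,\|\Delta\|+C\|DZ\|\|\Psi\|$. It follows that
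$$\|DZ\|\le\|\Psi\|+C\|\Delta\|\le\|\Psi\|+C\varepsilon\sqrt\mu+C\sqrt{\|DZ\|\|\Psi\|},$$
and so $\|DZ\|\le C(\|\Psi\|+\varepsilon\sqrt\mu)$. In view of (31), for large $\nu$,
$$\|\Psi(\xi)\|^2\ge c\,\mu\,j^{2s}/\nu\qquad\text{on the interval (29)}. \tag{32}$$

*Step 5: summation.* Let $k\ge\sigma_1^{-3}$ and $\Psi_k(\xi)=\sum_{i=1}^{k-1}Dr^i\xi^{i-1}$. Theorem 2 gives $\|Dr^i\|\le C$. On all the intervals (29) we have $\mu\le2\sigma_1^{-2}$, and so
$$\|\Psi-\Psi_k\|\le C\mu\exp(-(k-1)/\mu)\le1$$
for large $\nu$. Since $\mu\ge\nu^2$, (32) holds also for $\Psi_k$, with a smaller $c$.

Hilbert's inequality states that $\int_0^1\|\sum_i a_i\xi^i\|^2d\xi\le\pi\sum_i\|a_i\|^2$. The intervals (29) are disjoint and $d\xi=d\mu/\mu^2$. Hence
$$\pi\sum_{i=1}^{k-1}\|Dr^i\|^2\ge\int_0^1\|\Psi_k\|^2d\xi\ge\frac c\nu\sum_{j=1}^\nu j^{2s}\ge c\,\nu^{1-2/p}.$$

Changing the start to $x^0=0$ adds the residuals of (7) with $z\equiv0$ and initial error $-w$. By (10), their squared scaled norms sum to at most $\|w\|^2/\gamma\le C$. So the lower bound persists for large $\nu$.

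Finally, given $k$, choose the largest $\nu$ with $\sigma_1^{-3}=\nu^{3(2p\nu+1)}\le k$. Then $\nu\ge c\ln k/\ln\ln k$ and $\kappa\le Ck^{1/3}\le k$. Since $\|x_{LS}\|\le C$, (23) follows. ∎

**Corollary 1.** *Fix $p\ge3$. Consider the matrices with no zero row or column, with at most $p$ nonzero entries in each row and column, and with $\rho\le2$. For KE with $x^0=0$ and $y^0=b$,*
$$\sup_{A,\ b:\ x_{LS}\ne0}\ \frac{\sum_{j<k}\|Dr^j\|^2}{\|x_{LS}\|^2}=(\ln k)^{1-2/p+o(1)}\qquad(k\to\infty).$$
*In particular, there are no nonnegative functions $\mathcal E_A$ and constants $\alpha,C>0$, uniform over this class, for which*
$$\mathcal E_A(e^0,z^0)\le C\|x_{LS}\|^2,\qquad\mathcal E_A(e^{j+1},z^{j+1})\le\mathcal E_A(e^j,z^j)-\alpha\|Dr^j\|^2\quad(j\ge0).$$

**Proof.** The first assertion follows from Proposition 1, (20) and (23). Such functions $\mathcal E_A$ would bound the supremum by $C/\alpha$ for all $k$. ∎

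## 6 Consequences for the correction step

Let $\mathcal P$ be an $n\times n_c$ interpolation matrix. The correction step of [10, Section 5], with coarse grid matrix $A\mathcal P$, is
$$\hat x=x+\mathcal P(A\mathcal P)^+(b-Ax). \tag{33}$$

**Assumption 1.** *The approximation property (2) holds: $\|e(\hat x)\|^2\le\beta\|Dr(\hat x)\|^2$ for every $x$.*

**Two-grid cycle.** Given $x$, perform $k$ steps of (4) with $x^0=x$ and $y^0=b-Ax$. Then apply (33) to $x^k$, and call the result $x_{\rm new}$.

**Theorem 5.** *Let $A$ have no zero row or column, and let Assumption 1 hold. Then*
$$\|e(x_{\rm new})\|\le2g^3\rho\,(1+2g\rho)\sqrt{\beta/k}\ \|e(x)\| .$$
*Thus the cycle halves the distance to the solution set of (3) once $k$ exceeds a number depending only on $g$, $\rho$ and $\beta$. If in addition $R(\mathcal P)\subset R(A^T)$, repeated cycles with such a $k$ converge to $P_{N(A)}x+x_{LS}$.*

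**Proof.** Since $b_A^*\perp R(A\mathcal P)$, the correction replaces $r^k$ by its projection onto $R(A\mathcal P)^\perp$. Hence $\|r(x_{\rm new})\|\le\|r^k\|$, as in [10, Proposition 3].

We have $\|D^{-1}\|\le\|A\|\le\sqrt g\,\|S\|$, so $\|D\|\|D^{-1}\|\le\sqrt g\,\rho$. Assumption 1 then gives
$$\|e(x_{\rm new})\|\le\sqrt{\beta g}\ \rho\,\|Dr^k\| .$$
The estimate follows from Theorem 2 with $w=-e^0$. If $R(\mathcal P)\subset R(A^T)$, neither (4) nor (33) changes the component of the iterate in $N(A)$, which identifies the limit. ∎

**Remark 4.** The classical two-grid argument, recalled in [10], assumes that the correction does not increase the error norm. The correction (33) minimizes the residual and need not have this property in the Euclidean norm. Theorem 5 does not require it.
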